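# Translational strip packing of convex polygons: an asymptotic approximation scheme for fat pieces, and none in general unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the packing of convex polygons of bounded height, by translation, into a strip of width exactly 1. We prove that this problem has no asymptotic approximation scheme unless P = NP, even for trapezoids whose widths and heights lie between 1/4 and 1. We also prove that it has such a scheme when the polygons are fat, and in particular when their areas are bounded below by a constant. The shapes are otherwise arbitrary, and the strip is not widened.

*Keywords:* Strip packing; Convex polygons; Approximation schemes; Hardness of approximation

## 1. Introduction

Let $L$ be a list of convex polygons, called *pieces*, with rational vertices written in binary. The *width* and *height* of a piece are those of its axis-parallel bounding box, and its *size* is the larger of the two. Widths are at most 1. We wish to translate the pieces, without rotating them, into the strip $[0,1]\times[0,\infty)$, keeping their interiors disjoint and using the least possible height $\mathrm{OPT}(L)$. This is the convex case of cutting parts from a roll of material that has a grain.

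An *asymptotic approximation scheme* for a class of lists with bounded heights provides, for each $\varepsilon>0$, a constant $\beta$ and a polynomial time algorithm whose packing has height
$$A(L)\le(1+\varepsilon)\,\mathrm{OPT}(L)+\beta. \tag{1}$$

Fernandez de la Vega and Zissimopoulos [9] gave such a scheme for rectangles with both sides bounded below. Kenyon and Rémila [11] removed the lower bounds. Miyazawa et al. [14] gave a scheme for discs. Chagas, Dell'Arriva and Miyazawa [6] treat fat convex objects in slightly enlarged bins, and obtain a strip-packing scheme for a class of such objects. We know of no earlier scheme that covers all fat convex polygons with the width of the strip kept exact. For unrestricted convex polygons, the best ratio known to us is 21.89, due to Kurpisz and Suter [12], following work in [2, 4].

It is natural to ask whether the theorems of [9] and [11] are really theorems about convex pieces. We show that the first is and that, unless P = NP, the second is not.

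**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial time algorithm satisfies (1) with $\varepsilon=\varepsilon_0$ and any constant $\beta$. This holds even for lists of trapezoids whose widths and heights all lie in $[1/4,1]$.*

These trapezoids are thin and slanted. Call a piece of size $d$ *$\delta$-fat* if its area is at least $\delta d^2$.

**Theorem 2.** *For any $\varepsilon,\delta,h>0$ there are a constant $\beta$ and a polynomial time algorithm satisfying (1) on all lists of $\delta$-fat convex polygons of height at most $h$. The degree of the polynomial depends on $\varepsilon$, $\delta$ and $h$.*

Apart from the running time, Theorem 2 contains the theorem of [9]. The proof in [9] uses the grouping method of [8] to reduce to a bounded number of distinct pieces. Its authors point out that this depends on a linear order among the pieces. Two-dimensional bin packing lacks such an order, and indeed it has no scheme unless P = NP [5]. Fat convex pieces also lack one, and Proposition 2.2 below shows that they cannot be rounded up to few distinct convex pieces. Our algorithm instead forms small sets of pieces exactly and rounds only the relations between these sets.

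Theorem 1 builds on the fact that packing thin pieces involves ordering their slopes. This was used in [4] and was related to sorting and travelling salesman problems in [1, 2].

## 2. Proof of Theorem 1

We shape the ends of the pieces so that a good packing must join them into bent bands. Stacking these bands economically will amount to finding a small vertex cover. In this section the strip is $-1\le x\le1$; we rescale at the end.

### 2.1. Trapezoids that must be coupled

Let $U\ge1$ and $0<s_0\le1/(40U)$. For a *slope* $u\in[0,U]$ and a *scale* $s\in\{s_0,s_0/4,s_0/4^2,\dots\}$, define the *left* and *right* trapezoids
$$P^-(s,u)=\{(x,y):0\le y+ux\le1,\ -1\le x\le s(2y-1)\},$$
$$P^+(s,u)=\{(x,y):0\le y+ux\le1,\ s(2y-1)\le x\le1\}.$$
The half-turn about $(0,1/2)$ exchanges them.

Consider a packing of $2n$ such pieces, of height $n+W$. Every piece crosses the axis $x=0$ in a segment, its *chord*. A left piece translated by $(\xi,y_0)$ has $0\le\xi<1$, and its chord has length
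$$\min\{1,\ 1/2+\xi/(2s)+u\xi\}.$$
The same holds for a right piece translated by $(-\xi,y_0)$. Call the length minus $1/2$ the *excess* of the piece.

Order the pieces along the axis. The excesses and the gaps between consecutive chords make up the *slack*, whose total is at most $W$. A piece is *tight* if it is neither first nor last, and its excess and both adjacent gaps are less than $1/20$. A *couple* is a tight right piece immediately followed by a tight left piece.

**Proposition 2.1.**

(i) *At most $120W+6$ pieces belong to no couple. The two pieces of a couple have the same scale.*

(ii) *Let couple 1 lie below couple 2. Suppose couple $i$ has left slope $u_i$ and right slope $v_i$, and spans $[p_i,q_i]$ on the axis. Then*
$$q_2-q_1\ge1+(1-s_0)(u_1-u_2),\qquad p_2-p_1\ge1+(1-s_0)(v_2-v_1). \tag{2}$$

**Proof.** A tight piece has $\xi<s/10$. Its chord is $[y_0+\frac12-\frac{\xi}{2s},\,y_0+1+u\xi]$ if it is a left piece, and $[y_0-u\xi,\,y_0+\frac12+\frac{\xi}{2s}]$ if it is a right piece.

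Let $|x|\le s_0$ and $0.1\le y-y_0\le0.9$. Since $2s_0U\le1/20$, the point $(x,y)$ is interior to a tight left piece if $x<s(2(y-y_0)-1)$. It is interior to a tight right piece if the opposite strict inequality holds.

Take a tight left piece of scale $s$, and choose the origin so that $y_0=0$. Suppose its lower neighbour is tight, with scale $s'$ and vertical translation $y'$. The top of the neighbour's chord lies in $(0.4,0.5]$.

- If the neighbour is a left piece, then $-0.65<y'\le-0.5$, and $(-s_0,1/4)$ is interior to both pieces.
- If it is a right piece, then $-0.15<y'\le0$. When $s'\ge4s$, the point $(-s,1/8)$ is interior to both. When $s\ge4s'$, the point $(s',3/4)$ is interior to both.

Hence the neighbour is a right piece of scale $s$. By symmetry, a tight right piece with a tight upper neighbour also belongs to a couple. At most $40W+2$ pieces are not tight, and every uncoupled piece is one of these or is adjacent to one. This proves (i).

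The two left pieces in (ii) meet the line $x=-1+s_0$ in segments of length 1, with upper ends $q_i+(1-s_0)u_i$. By convexity these segments occur in the same order as the chords. This gives the first inequality, and the half-turn gives the second. □

The next proposition is not needed later, but it shows what Theorem 2 has to overcome.

**Proposition 2.2.** *The pieces $P^-(s,0),P^+(s,0)$, for $n$ distinct scales $s$, pack into height $n$. Enclose each in a convex polygon, using only $m$ polygons up to translation. Then the enlarged list needs height at least $n+(n-2m-3)/60$.*

**Proof.** Each pair forms a $2\times1$ rectangle, which gives the first claim. Take a packing of the enlarged list, of height $n+W$. For each polygon, distribute its pieces at random among its copies. If there are $r$ copies, a given copy receives the same scale as its upper neighbour with probability at most $2/r$. Thus some distribution has at most $2m$ couples, and $2n-4m\le120W+6$. □

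### 2.2. Reduction from vertex cover

Let $G$ be a cubic graph on $\{1,\dots,N\}$ whose smallest vertex cover has size $\kappa$. Note that $\kappa\ge N/2$. Let $K$ be a positive integer constant, and assume $N\ge K$. Put
$$n=3N^3,\quad U=3N^2,\quad s_0=1/(40nU),\quad u_i=N^2+i/K\quad(0\le i\le N^2).$$
For each edge $e=\{j,j'\}$ and each $1\le i\le N^2$, take the next unused scale $s$ and the four pieces
$$P^-(s,u_i),\qquad P^-(s,u_0),\qquad P^+(s,u_i+jN),\qquad P^+(s,u_i+j'N).$$
The first is the *principal piece* of $(e,i)$. The resulting list has $2n$ pieces and is constructed in polynomial time.

**Proposition 2.3.** *This list packs into height $n+\kappa N^2/K+O(N^2)$.*

**Proof.** Untranslated, $P^-(s,u)$ and $P^+(s,v)$ have disjoint interiors. Their union lies within vertical distance $s_0U\le1/n$ of the band $f(x)\le y\le f(x)+1$, where $f(x)=-ux$ for $x\le0$ and $f(x)=-vx$ for $x\ge0$. Therefore a pair with slopes $(u',v')$ can be stacked on this one at vertical offset
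$$1+2/n+\max\{0,\ u-u',\ v'-v\}.$$
Call the last term the *cost* of the step.

Take a smallest cover and assign each edge to one of its ends in the cover. Every vertex of the cover receives an edge. If $e$ is assigned to $j$, pair the principal piece of $(e,i)$ with $P^+(s,u_i+jN)$. The other two pieces of that scale form a spare pair.

Go through the cover in decreasing order of $j$. For each $j$, stack its principal pairs in order of $i$, increasing and decreasing alternately. The cost is at most $N^2/K$ for each vertex. Passing from one vertex to the next costs nothing, because $u$ stays fixed and $v$ decreases. Then stack the spare pairs in decreasing order of $v$, at no cost. The step between the two stacks and the two ends of the packing add $O(N^2)$. □

**Proposition 2.4.** *From a packing of height $n+W$ with $W\le n$, one can find in polynomial time a vertex cover of size at most $(K+241)W/N^2+O(1)$.*

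**Proof.** Call a couple *principal* if it contains a principal piece. By Proposition 2.1, a couple containing the principal piece of $(e,i)$ has slopes $(u_i,u_i+jN)$ with $j\in e$. We say that it *visits* $(i,j)$.

List the principal couples from bottom to top. Adding the two inequalities (2) shows that the increases of $v-u=jN$ along this list sum to $O(n)$. Hence the total variation of $jN$ is $O(N^3)$, and $j$ changes only $O(N^2)$ times.

Cut the list wherever $j$ changes, and wherever an uncoupled piece lies between two successive principal couples. This leaves at most $120W+O(N^2)$ *runs*. They span disjoint parts of the axis, and these parts contain only coupled pieces.

Take two principal couples in one run, visiting $(i,j)$ and $(i',j)$. Sum (2) over all consecutive couples from the lower one to the upper one. Use the first inequality if the slopes of the upper couple are smaller, and the second otherwise. Each step crosses two chords, whose lengths sum to 1 plus their excesses. It follows that the slack within the run is at least
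$$(1-s_0)|i-i'|/K\ge|i-i'|/(K+1).$$
So a run with slack $w$ visits at most $1+(K+1)w$ distinct points $(i,j)$. In all, at most $(K+121)W+O(N^2)$ points are visited.

For each $i$, form a vertex cover as follows. Take all $j$ for which $(i,j)$ is visited, and add one end of each edge $e$ for which the principal piece of $(e,i)$ is uncoupled. These $N^2$ covers have total size at most $(K+241)W+O(N^2)$. Return the smallest. □

### 2.3. End of the proof

There is a constant $c>0$ for which it is NP-hard to approximate vertex cover in cubic graphs within $1+c$ [3].

Our pieces have heights between $N^2$ and $3N^2+1$. Dividing $x$ by 2 and $y$ by $4N^2$ gives a list as in Theorem 1. In the original coordinates, an algorithm satisfying (1) would give
$$W\le\kappa N^2/K+4\varepsilon N^3+O(N^2).$$
For $\varepsilon\le1/4$ and large $N$ this is at most $n$. Proposition 2.4 then gives a cover of size at most
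$$\bigl(1+241/K+8\varepsilon(K+241)\bigr)\kappa+O(1).$$
Choose $K$ large and then $\varepsilon=\varepsilon_0$ small, so that the coefficient of $\kappa$ is less than $1+c$. Neither choice depends on $\beta$. Graphs of bounded size can be solved exactly, so P = NP follows. □

## 3. Proof of Theorem 2

We use two known results.

**Proposition 3.1** (Guibas and Yao [10]). *Given a direction, finitely many convex polygons with disjoint interiors can be numbered so that every line with this direction meets their interiors in increasing order.*

**Proposition 3.2** (Coffman et al. [7]). *Rectangles of total area $S$, with widths at most $b$ and heights at most $d$, can be packed in polynomial time into a strip of width $b$ and height $2S/b+d$.*

Section 3.1 disposes of the small pieces. Section 3.2 expresses the problem by linear inequalities. Sections 3.3 and 3.4 replace these inequalities by comparisons between orders of magnitude. Section 3.5 rearranges a solution so that few thresholds suffice for the comparisons. Section 3.6 finds a solution of this form by linear programming.

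### 3.1. Reduction to pieces of area bounded below

**Proposition 3.3.** *It suffices to give, for every fixed $\delta_0>0$, a scheme for pieces of height at most 1 and area at least $\delta_0$.*

**Proof.** We separate sizes as in [5, 14]. A vertical scaling, which changes only $\delta$ and $\beta$, lets us assume $h\le1$. Let $R$ be a large integer and put $\xi=1/(\delta R)$. In this proof the constants in $O(\cdot)$ are absolute.

For $u\in\{0,2,\dots,2R-2\}$, put $b_i=R^{-u-1-2R(i-1)}$ for $i\ge1$. For some $u$, the pieces with sizes in $\bigcup_i(b_i/R,Rb_i]$ make up at most a fraction $1/R$ of the total area. Pack their bounding boxes separately, in height at most $2\xi\,\mathrm{OPT}+1$.

A remaining piece has *level* 0 if its size exceeds $Rb_1$, and level $i\ge1$ if its size lies in $(Rb_{i+1},b_i/R]$. A piece of size $d$ has perimeter at most $4d$, so it contains a disc of radius $\delta d/4$. Moreover, if $d\ge Rb$, the points within $3b$ of its boundary have area $O(\xi)$ times its own.

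Enclose each piece of level $i\ge1$ in the polyomino formed by the cells that it meets in a grid of mesh $b_{i+1}$. Each level has a bounded number of distinct polyominoes. By dynamic programming, we can therefore pack them on this grid into the least possible number $m_i$ of squares of side $b_i$. Let $S_{<i}$ be the area of the pieces of levels less than $i$. We claim that
$$S_{<i}+m_ib_i^2\le(1+O(\xi))\,\mathrm{OPT}+O(1). \tag{3}$$

Lay a randomly shifted grid of mesh $b_i/(1+12\xi)$ over an optimal packing. For some shift, the pieces of level $i$ cut by the grid have area $O(\mathrm{OPT}/R)$. By Proposition 3.2, their polyominoes fit into squares of side $b_i$ with total area $O(\xi)\mathrm{OPT}+O(1)$.

A cell containing an uncut piece of level $i$ meets pieces of lower level only near their boundaries. Such cells therefore have total area at most $(1+O(\xi))\mathrm{OPT}-S_{<i}+O(1)$. Dilate each of them by $1+12\xi$. Each dilated piece of level $i$ contains a copy of the original with a margin of $3b_{i+1}$, which leaves room to place its polyomino on the grid. This proves (3).

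Let $Q$ be the least integer such that, for each nonempty level $i\ge1$, the number $Qb_1^2$ is at least $m_ib_i^2$ plus the area of the polyominoes of levels $1,\dots,i-1$. Then $Q\le|L|$. All the polyominoes fit into $Q$ squares of side $b_1$: when level $i$ is reached, the free region consists of at least $m_i$ grid squares of side $b_i$. We never need to store more than $|L|$ free squares, so this takes polynomial time.

Let $L'$ consist of the pieces of level 0 and these $Q$ squares. Its areas are bounded below by a constant. To pack it, leave the pieces of level 0 where an optimal packing of $L$ puts them. Then place the squares in the lowest free cells of a grid of mesh $b_1$. By (3) and the boundary estimate, $\mathrm{OPT}(L')\le(1+O(\xi))\mathrm{OPT}(L)+O(1)$. Apply the assumed scheme to $L'$. □

### 3.2. Reduction to linear inequalities

From now on $L$ has $n$ pieces, of height at most 1 and area at least $\delta_0$, where $\delta_0\le1$. Put
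$$H=\lceil4/\varepsilon\rceil,\qquad M=\lceil(H+1)/\delta_0\rceil,\qquad k=7M,\qquad\theta=1-1/k.$$

Slice a piece $P$ into rows of height $1/k$, starting at its lowest point. Suppose $P$ projects onto $[0,w]$ on the $x$-axis and its $j$th slice projects onto $[l_j,w-r_j]$. We call $l_j$ and $r_j$ its left and right *indents*. For $0<\lambda\le1$, let $P^\lambda$ be the staircase that fills $[\lambda l_j,w-\lambda r_j]$ in row $j$. Then
$$P\subseteq P^1\subseteq P^\theta\subseteq P+\bigl(\{0\}\times[-2/k,2/k]\bigr). \tag{4}$$
For the last inclusion, move a leftmost point of the slice a fraction $1/k$ of the way towards a leftmost point of $P$. The new point lies in $P$, has abscissa $\theta l_j$, and is within $1/k$ of row $j$. Do the same on the right and join the two points.

Thus a little vertical room pays for a constant relative error in every indent, however small the indent is.

A *pattern* is a sequence of at most $M$ *slots*, each of which is an interval in a fixed stack of $k(H+2)$ rows. A *bin* is a pattern whose slots hold distinct pieces with the appropriate numbers of rows. A *chain* is a nonempty subsequence of the slots, together with a common row for each two consecutive members.

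For a chain in a bin, let $c$ be the sum of the widths of its pieces, minus 1. Let $I$ be the sum, over consecutive members, of the right indent of the first and the left indent of the second in their chosen row. A bin is *$\lambda$-feasible* if $c\le\lambda I$ for every chain.

**Proposition 3.4.** *A 1-feasible bin can be packed in height $H+2$. The list $L$ can be divided into at most $\mathrm{OPT}/H+1$ bins that are $\theta$-feasible.*

**Proof.** For the first assertion, place the staircases $P^1$ in their rows in slot order. Put each as far left as possible, subject to lying to the right of the wall and of the earlier staircases in its rows. The right end of a piece is then at the maximum of $c+1-I$ over the chains ending with it. This is at most 1.

For the second assertion, take an optimal packing and collect the pieces whose lowest points have ordinates in $[jH,(j+1)H)$. They fit in height $H+1$, so there are at most $M$ of them. Number them from bottom to top by Proposition 3.1. Raise the $a$th by $5a/k$, and then lower it by less than $1/k$ to align it with the rows.

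The thickened pieces on the right of (4) now have disjoint interiors and fit in height $H+2$. Number these from left to right by Proposition 3.1. This gives a pattern in which the staircases $P^\theta$ occur in slot order along every row. Summing their separation inequalities along a chain gives $c\le\theta I$. □

From here on, the constants in $O(\cdot)$ depend only on $H$ and $M$. Let $\sigma>0$ be small, with $1/\sigma$ an integer. A quantity is *negligible* if it is at most $O(\sigma n)+C$, where $C$ may depend on $\sigma$ but not on $L$. The main step is the following.

**Proposition 3.5.** *If $L$ can be divided into $B$ bins that are $\theta$-feasible, then it can be divided in polynomial time into 1-feasible bins whose number exceeds $B$ by at most a negligible amount.*

For the analysis, fix a division into $B$ bins that are $\theta$-feasible. Several times we shall discard a negligible number of its bins. Fix an integer $\Lambda>2M$, depending only on $M$, so large that $\theta_1=\theta(1+M/\Lambda)/(1-1/\Lambda)$ satisfies
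$$(1+1/\Lambda)\bigl(1+(M+1)/\Lambda\bigr)\le1/\theta_1-2M/\Lambda. \tag{5}$$

### 3.3. Removing cancellation

The number $c$ may be far smaller than the widths from which it is computed. We first remove this cancellation.

Number the pieces so that $w_1\le\dots\le w_n$, and set $w_i=0$ for $i\le0$. Given constants $\alpha,\varphi,\gamma\in(0,1)$, put
$$a=\lceil\alpha n\rceil,\quad b=\lceil\gamma n\rceil,\quad q_i=w_{a\lfloor i/a\rfloor},\quad t_i=w_i-q_i,\quad g_i=w_i-w_{i-b}.$$
Divide the pieces with $t_i>0$ into *bands* according to the pair $(\lfloor i/a\rfloor,\lfloor\log_2t_i\rfloor)$. Each band is an interval of indices. A piece is *heavy* if $t_i=0$ or its band has at least $\varphi n$ members. Otherwise it is *light*.

For a light piece put $\check w_i=\hat w_i=q_i$. For a heavy piece put
$$\check w_i=w_{b\lfloor i/b\rfloor-b},\qquad\hat w_i=q_i+2^{\lfloor\log_2t_i\rfloor+1},$$
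omitting the last term if $t_i=0$. Thus heavy pieces satisfy $\check w_i\le w_i-g_i$ and $w_i\le\hat w_i\le w_i+t_i$.

For a chain, let $\check D=\sum\check w_i-1$ and $\hat D=\sum\hat w_i-1$. Let $T$ be the sum of $t_i$ over its light pieces, and write $\hat D^+=\max(\hat D,0)$.

Call a number *moderate* if it is bounded by a function of $H,M,\sigma,\alpha,\varphi$ alone. The set $\mathcal D$ of all possible values of $\hat D$ has moderate size and can be computed from $L$. The number of possible values of $\check D$ is bounded in terms of $M$, $\alpha$ and $\gamma$.

For given $\alpha$ and $\varphi$, we fix $\gamma\le\min(\alpha,\sigma\varphi,\sigma/J)$. Here $J$ is a moderate bound specified in Section 3.6; it does not depend on $\gamma$.

**Proposition 3.6.** *There is a finite set of such triples $(\alpha,\varphi,\gamma)$, independent of $L$, with the following property. For one of them, after a negligible number of bins is discarded, every chain satisfies either*
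$$\check D+2T\le0 \tag{6}$$
*or*
$$0<\hat D^++T\le\theta_1I. \tag{7}$$

**Proof.** Call a light piece *critical* if $|D|/\Lambda<t_i<\Lambda|D|$ for some possible value $D$ of $\check D$ or $\hat D$. The number of bands containing critical pieces is bounded independently of $L$. Hence there is a constant $\varphi'<\varphi$, depending on the triple but not on $L$, such that at most $\sigma n$ critical pieces lie in bands of size less than $\varphi'n$.

A *stage* consists of $1/\sigma$ triples with the same $\alpha$. It is obtained by starting from $\varphi=1/2$ and repeatedly replacing $\varphi$ by $\varphi'$. We use $1/\sigma$ stages. The first has $\alpha=1/2$, and each later stage takes as its $\alpha$ the least $\gamma$ of the preceding stage.

In each stage, select a triple for which at most $\sigma n$ pieces lie in bands with size in $[\varphi'n,\varphi n)$. This is possible because these intervals are disjoint. A selected triple has at most $2\sigma n$ critical pieces.

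Call a piece $i$ of a chain *ambiguous* if
$$g_i\le t_i/2\quad\text{and}\quad g_i<c<\Lambda t_i.$$
The number $c$ does not depend on the stage. The value of $t_i$ at any stage is at most the value of $g_i$ at every earlier stage. So after its first ambiguous stage the piece has $t_i<c$, and each further ambiguous stage at least halves $t_i$. It is therefore ambiguous in this chain for at most $\log_2\Lambda+2$ of the selected triples. Consequently, for some selected triple, only $O(\sigma n)$ bins have an ambiguous piece.

Fix this triple. Discard those bins and the bins with a critical piece. Also discard the bins containing one of the first $b$ members of a heavy band; there are at most $b/\varphi$ of these. Every remaining heavy piece with $t_i>0$ has $i-b$ in its band, and hence $g_i\le t_i/2$.

Consider a chain in a remaining bin. Suppose first that $\check D+T\le0$. Each light piece of the chain has $t_i\le|\check D|$. It is not critical, so $t_i\le|\check D|/\Lambda$. This gives (6).

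Now suppose that $\check D+T>0$. We have
$$c=\check D+T+\sum_{i\text{ heavy}}(w_i-\check w_i),$$
so $c>0$, and $c>g_i$ for each heavy piece of the chain. No piece is ambiguous, so these pieces have $t_i\le c/\Lambda$. Therefore
$$0<c\le\hat D+T\le(1+M/\Lambda)\,c.$$
If $\hat D<0$, then $|\hat D|<T$. The largest term $t_i$ of $T$ then exceeds $|\hat D|/M$. Since that piece is not critical, $|\hat D|\le t_i/\Lambda\le T/\Lambda$. For either sign of $\hat D$ we obtain $(1-1/\Lambda)(\hat D^++T)\le\hat D+T$. Now (7) follows from $c\le\theta I$. □

### 3.4. Reduction to comparisons

Let $G=1/\sigma$ and $\omega\in\{0,\dots,G-1\}$. Write each $v>0$ as
$$v=2^{GX(v)+\omega}\,\nu(v),\qquad X(v)\in\mathbb Z,\quad1\le\nu(v)<2^G.$$
Call $X(v)$ the *order* of $v$ and $\lfloor\Lambda\nu(v)\rfloor$ its *digit*. Zero has order $-\infty$ and digit 0. If two positive numbers have the same digit, their values of $\nu$ agree within a factor $1+1/\Lambda$.

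The *values* of a piece are its indents and, if it is light, $t_i$. The *position* of a light piece is $X(t_i)$.

A given $v$ has $\nu(v)<\Lambda$ for at most $\lceil\log_2\Lambda\rceil$ choices of $\omega$. So we can choose $\omega$ and discard $O(\sigma n)$ bins so that $\nu\ge\Lambda$ for all positive values and all positive $\hat D$ in the remaining bins.

To *compare* two orders is to record which of $<,=,>$ holds. The *colour* of a piece records:

- its number of rows, whether it is heavy or light, and $q_i$ if it is light;
- the digit of each of its values;
- the comparison of the order of each value with $X(D)$, for each positive $D\in\mathcal D$.

The number of colours is moderate.

**Proposition 3.7.** *Let $F$ be a remaining bin. A bin $F'$ with the same pattern is 1-feasible if the following hold.*

(a) *Corresponding pieces have the same colour.*

(b) *A heavy piece $i$ is replaced by one of width at most $\check w_i$. A light piece is replaced by one whose position is no larger.*

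(c) *Positions compare in $F'$ as they do in $F$.*

(d) *Let slot $y$ be light, and let slot $x$ be either heavy or light with position at most that of $y$. If in $F$ the order of an indent of $x$ is at least (respectively, greater than) the position of $y$, then the same is true in $F'$.*

**Proof.** Fix a chain. Primes refer to $F'$, while $\check D$ and $\hat D$ are computed in $F$. By (a) and (b), we have $c'\le\check D+T'$ and $T'\le2T$. If (6) holds, then $c'\le0\le I'$.

Assume (7). It suffices to prove $\hat D^++T'\le I'$. Call $\hat D^+$ and the terms of $T$ (or of $T'$) the *demands*. Let $X$ and $X'$ be the largest orders of a demand in $F$ and $F'$. By (a) and (c), they are attained by corresponding demands.

An indent in $I$ whose order is at least, or greater than, $X$ corresponds to one whose order is at least, or greater than, $X'$. This follows from (d) if a light piece attains $X$, and from (a) otherwise.

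Suppose some indent in $I'$ has order greater than $X'$. Its digit shows that $\nu\ge\Lambda$, so it exceeds $\Lambda$ times each demand. There are at most $M+1\le\Lambda$ demands, and we are done.

Otherwise no indent in $I$ has order greater than $X$, and those of order $X$ correspond to indents of order $X'$. Measure in units of $2^{GX+\omega}$ in $F$, and of $2^{GX'+\omega}$ in $F'$. Terms of lower order are then less than 1.

Let $d\ge\Lambda$ be the sum of the demands of order $X$ in $F$, and let $r$ be the sum of the indents of order $X$ in $I$. By (7), $d\le\theta_1(r+2M)$. Using (5), we get
$$\hat D^++T'\le\Bigl(1+\frac{M+1}{\Lambda}\Bigr)d\le\frac{(1/\theta_1-2M/\Lambda)\,d}{1+1/\Lambda}\le\frac r{1+1/\Lambda}\le I'.\qquad\square$$

### 3.5. Reduction to a few thresholds for each cell

Given a finite multiset of integers and an integer $s\ge1$, sort the multiset and mark the value of every $s$th element. Its *$s$-partition* is the partition of $\mathbb Z$ into the marked singletons and the maximal unmarked intervals. It has three properties:

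- a multiset of size $m$ gives at most $2m/s+1$ parts;
- a part that is not a singleton contains fewer than $s$ elements of the multiset;
- the $s$-partition refines the $s'$-partition when $s$ divides $s'$.

Let $\Pi_s$ be the $s$-partition for the positions of all light pieces. Let $R$ be a moderate integer, to be fixed in Section 3.6. Consider the first $1/\sigma$ numbers $p$ in the sequence $1,R^2,R^4,\dots$. Call a bin *bad for $p$* in either of these cases:

- two of its positions are together in $\Pi_{pR^2}$ but apart in $\Pi_p$;
- one of its positions has multiplicity in $(p,pR^2]$ among all light pieces.

Each pair of pieces, and each piece, causes this for at most one $p$. So we may fix a $p$ with $O(\sigma n)$ bad bins and discard them.

The parts of $\Pi_{pR^2}$ are called *cells*. A light piece belongs to the cell of its position. We regard the heavy pieces as one further cell, preceding all others. There are at most $2n/(pR^2)+2$ cells.

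The pieces of a bin that lie in one cell form a *cluster*. Write the clusters of a bin as $U_0,U_1,\dots$ in order of their cells, where $U_0$ is the possibly empty heavy cluster. For a light cluster, $\min U$ and $\max U$ denote its extreme positions. All its positions lie in a single part of $\Pi_p$.

The *signature* of a bin consists of its pattern, the colours in its slots, the comparisons among the orders of all its values, and the division of its slots into clusters. The number of signatures has a moderate bound that is independent of $R$ and $p$.

We shall move light clusters between bins that start with the same signature. A cluster keeps its slots, and the cluster $U_0$ never moves. The *home* of a cluster is its bin as it stood before any move.

**Proposition 3.8.** *There is a moderate $K$, independent of $R$ and $p$, with the following property whenever $R\ge K/\sigma$. One can give each cell $A$ a set $Z_A$ of at most $K$ integers, discard a negligible number of bins, and move clusters, so that every remaining bin satisfies:*

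(i) *its clusters lie in strictly increasing cells;*

(ii) *for $g<j$, let $A$ be the cell of $U_g$ and let $V$ be the $j$th cluster of the home of $U_g$. Then $\max U_j\le z\le\min V$ for some $z\in Z_A$.*

**Proof.** Write $U\preceq V$ if $U=V$ or $\max U\le\min V$. This relation is transitive. We maintain (i), together with the invariant $U_j\preceq V$ for all $g<j$, where $V$ is as in (ii).

We perform steps $g=0,\dots,M-1$. Step $g$ establishes (ii) for that value of $g$. It moves only clusters of index greater than $g$, which we call *upper*, and it replaces each by one that is no larger under $\preceq$. It therefore preserves what earlier steps achieved.

In step $g$, treat separately each family of bins that have the same signature and have $U_g$ in the same cell $A$. Let the family have $N$ bins. Define
$$k_1=1,\qquad K_u=M(4Mk_u+1)^M\sigma^{-M},\qquad k_{u+1}=K_u/\sigma.$$

*Forming segments.* Number the cells consecutively. Let $s_u$ be the largest power of 2 not exceeding $\max(1,N/k_u)$. Let $\Phi_u$ be the $s_u$-partition for the cell numbers of the upper clusters of the family. Then $\Phi_{u+1}$ refines $\Phi_u$, and $\Phi_u$ has at most $4Mk_u+1$ parts. Each part with more than one cell contains at most $N/k_u$ upper clusters.

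For some $u\le1/\sigma$, at most $M\sigma N$ bins have two consecutive upper clusters that are together in $\Phi_u$ but apart in $\Phi_{u+1}$. Discard these bins. Divide the others into *classes* according to the parts of $\Phi_u$ containing their upper clusters. The upper clusters of a bin that lie in one part of $\Phi_u$ form a *segment*. Moving whole segments within a class preserves (i).

Say that a segment $E$ *straddles* $z$ if $\min E\le z<\max E$. At most $N/k_{u+1}+p$ segments straddle a given $z$. Indeed, those with several clusters all lie in the part of $\Phi_{u+1}$ containing the cell of $z$, and that part then has more than one cell. Those with one cluster all lie in the part of $\Pi_p$ containing $z$, and that part is then not a singleton.

*Moving segments.* Take a class of $N'$ bins and sort it by the minimum of the last segment. Cut it into groups of $\lceil\sigma N'\rceil$ bins, the last group being possibly smaller. For each group after the first, let $z$ be the least of its minima, and add $z$ to $Z_A$. Give the bins of this group distinct last segments taken from the preceding group. Discard the first group, and discard every bin whose new segment straddles its $z$.

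Within each group, all new last segments now have positions at most $z$, and all former last segments had positions at least $z$. Repeat the procedure inside each group with the next-to-last segment, and continue in this way down to the first segment.

Consider a resulting bin and one of its segments $E$, which it received as a member of a group with threshold $z$. Every earlier cluster of the bin either has stayed in place during this step or came from another bin of that group. So at the start of the step, that cluster was accompanied in the slots of $E$ by a segment with all positions at least $z$. Now it is accompanied by $E$, whose positions are at most $z$. Clusters within a segment have stayed together. This proves both the invariant and (ii) for $g$.

*Counting.* A family gives rise to at most $K_u$ groups. The first groups cost at most $M\sigma N+K_u$ bins. Straddling costs at most
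$$K_u(N/k_{u+1}+p)=\sigma N+K_up$$
bins. Let $K$ be $MK_{1/\sigma}$ times the bound on the number of signatures. Then $|Z_A|\le K$. The total loss is at most $O(\sigma n)+2Kp\,(2n/(pR^2)+2)$, which is negligible. □

### 3.6. The algorithm

The thresholds depend on the unknown solution. We now define types that depend only on the input and the parameters, but which decide almost all comparisons with the thresholds.

Suppose cell $A$ contains $n_A>0$ pieces. Let $\Sigma_A$ be the $\lceil\sigma n_A/K\rceil$-partition for the orders of their positive indents. It has at most $4kK/\sigma+1$ parts.

If a part of $\Pi_p$ contains at most $p$ light pieces, these pieces form a *block*. Every other piece, heavy or light, is a block by itself. A *unit* is a nonempty sequence of at most $M$ distinct pieces from one block. The *type* of a unit in cell $A$ records:

1. the colours of its pieces and the comparisons among the orders of all their values;
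2. for each positive indent, the part of $\Sigma_A$ containing its order;
3. its *location*, which is the part of $\Pi_{pR}$ containing its positions, or $\lfloor i/b\rfloor$ for a heavy piece $i$.

In a given cell, entries 1 and 2 have at most $J$ possibilities, where $J$ is moderate and independent of $R$ and $p$. This is the bound used in Section 3.3. Take $R=\max(K,J)/\sigma$. The number $\Theta$ of types satisfies
$$\Theta\le J\bigl(2n/(pR)+1/\gamma+2\bigr),$$
so $p\Theta$ is negligible.

A *configuration* is a pattern, a division of its slots into subsequences, and a type for each subsequence. It is *safe* if every choice of disjoint units of these types yields a 1-feasible bin. There are polynomially many configurations, and safety can be tested in polynomial time by enumeration.

**Proposition 3.9.** *For some parameters $(\alpha,\varphi,\gamma,\omega,p)$ from a finite set independent of $L$, all but a negligible number of pieces can be placed in at most $B$ bins, each of which realizes a safe configuration.*

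**Proof.** Start from the bins of Proposition 3.8. Discard a bin if either of the following holds:

- one of its positions lies in a non-singleton part of $\Pi_{pR}$ that meets some $Z_A$;
- it has a piece in a cell $A$ with an indent whose order lies in a non-singleton part of $\Sigma_A$ that meets $Z_A$.

The number discarded is at most $KpR\,(2n/(pR^2)+2)+\sigma n$, which is negligible.

Next, classify all heavy pieces by entries 1 and 2, and sort each class by index. Replace each heavy piece by the piece $2b$ places before it in its class. Discard the bins where this is impossible. There are at most $2bJ$ of them, which is negligible by the choice of $\gamma$. If $i$ is replaced by $i'$, then $\lfloor i'/b\rfloor\le\lfloor i/b\rfloor-2$. Hence every piece with the type of $i'$ has width at most $\check w_i$.

Divide each resulting bin into units as follows. Each heavy piece is a unit. A light cluster lying in one block is a unit. Any other light cluster lies at a single position of multiplicity greater than $p$. By the choice of $p$, this multiplicity exceeds $pR^2$, so the position is a cell by itself. We make each piece of such a cluster a unit.

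Let $F'$ be any realization of the configuration so obtained, and let $F$ be the home of the bin's heavy cluster before replacement. We check the conditions of Proposition 3.7.

Condition (a) holds because all moves preserved colours. Condition (b) has been checked for heavy pieces.

Within a light cluster, (c) and (d) follow from the signature and entry 1 if the cluster is one unit. If it is not, all its positions remain equal, and each piece's own type compares its indents with this common position. Between different clusters, (c) holds because locations preserve cells, and the cells are increasing.

Finally, consider clusters of indices $g<j$, and the threshold $z$ of Proposition 3.8(ii). By the first discarding rule, the positions in cluster $j$ of $F'$ are still at most $z$. For $g=0$, this gives (b) for light pieces.

Suppose that in $F$ an indent in cluster $g$ has order at least, or greater than, a position in cluster $j$. The same holds in the home of $U_g$, which has the same signature. So the corresponding indent of $U_g$ has order at least, or greater than, $z$. By the second discarding rule, this remains true in $F'$. Thus (d) holds, and the configuration is safe. □

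**Proof of Proposition 3.5.** Try every choice of parameters and keep the best result. A *selection* in a block is a possibly empty set of disjoint units from that block. Each block has a bounded number of selections.

Introduce a variable $y_S\ge0$ for each selection in each block, and a variable $x_\Gamma\ge0$ for each safe configuration. Write $m_\tau(\cdot)$ for the number of units of type $\tau$, and $|\Gamma|$ for the number of slots. Maximize the *saving* $\sum_\Gamma(|\Gamma|-1)x_\Gamma$ subject to
$$\sum_{S\text{ in the block}}y_S=1\quad\text{for each block},$$
$$\sum_\Gamma m_\tau(\Gamma)\,x_\Gamma\le\sum_Sm_\tau(S)\,y_S\quad\text{for each type }\tau.$$
For the parameters of Proposition 3.9, the optimum is at least $n-B$ minus a negligible amount.

Compute an optimal vertex, and count its nonzero variables as in [13]. Their number is at most the number of blocks plus $\Theta$, and every block accounts for at least one. Hence at most $\Theta$ of the $x_\Gamma$ are nonzero, and at most $\Theta$ blocks use more than one selection.

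Round every $x_\Gamma$ down, and give these exceptional blocks the empty selection. At most $p\Theta$ units are now missing. Delete at most $p\Theta$ copies of configurations to restore the constraints. The saving has fallen by at most $M(p+1)\Theta$, which is negligible.

Fill the remaining configurations with selected units of the required types. By safety, the resulting bins are 1-feasible. Put each unused piece in a bin of its own. The number of bins is then $n$ minus the saving, as required. □

### 3.7. End of the proof

By Propositions 3.4 and 3.5, and since $n\le\mathrm{OPT}/\delta_0$, we obtain a packing of height at most
$$(H+2)\bigl(\mathrm{OPT}/H+1+O(\sigma)\,\mathrm{OPT}/\delta_0+C\bigr).$$
We have $2/H\le\varepsilon/2$, and the constant in $O(\sigma)$ does not depend on $\sigma$. A sufficiently small $\sigma$ therefore gives (1). Proposition 3.3 completes the proof of Theorem 2. □

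## 4. Summary and conclusions

Translational strip packing has an asymptotic approximation scheme for fat convex polygons of bounded height. Unless P = NP, it has none for all convex polygons of bounded height. Thus a condition excluding thin pieces, which turned out to be unnecessary for rectangles, cannot be dropped for convex pieces. Several questions remain.

- The constant $\varepsilon_0$ is very small. What is the best asymptotic ratio for unrestricted convex polygons? Our reduction also uses exponentially small scales, and it does not settle the case of polynomially bounded integer coordinates.
- The hard pieces are both thin and slanted. Is there a scheme for pieces that fill a fixed fraction of their axis-parallel bounding boxes? This class contains both the fat pieces and all the rectangles of [11].
- The scheme of [9] runs in linear time. Can the degree of the polynomial in Theorem 2 be made independent of $\varepsilon$?

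## References

[1] A. Aamand, M. Abrahamsen, S. Bartlmae, A. Khan, L. Kleist, C.D. Tóth, Online geometric packing through online TSP scheduling, arXiv:2607.22179, 2026.

[2] A. Aamand, M. Abrahamsen, L. Beretta, L. Kleist, Online sorting and translational packing of convex polygons, arXiv:2112.03791, 2021.

[3] P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000) 123–134.

[4] H. Alt, M. de Berg, C. Knauer, Approximating minimum-area rectangular and convex containers for packing convex polygons, 23rd European Symp. on Algorithms, 2015, pp. 25–34.

[5] N. Bansal, J.R. Correa, C. Kenyon, M. Sviridenko, Bin packing in multiple dimensions: inapproximability results and approximation schemes, Math. Oper. Res. 31 (2006) 31–49.

[6] V.G. Chagas, E. Dell'Arriva, F.K. Miyazawa, A framework for efficient approximation schemes on geometric packing problems of d-dimensional fat objects, arXiv:2405.00246, 2024.

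[7] E.G. Coffman, M.R. Garey, D.S. Johnson, R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms, SIAM J. Comput. 9 (1980) 808–826.

[8] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within 1+ε in linear time, Combinatorica 1 (1981) 349–355.

[9] W. Fernandez de la Vega, V. Zissimopoulos, An approximation scheme for strip packing of rectangles with bounded dimensions, Discrete Appl. Math. 82 (1998) 93–101.

[10] L.J. Guibas, F.F. Yao, On translating a set of rectangles, 12th ACM Symp. on Theory of Computing, 1980, pp. 154–160.

[11] C. Kenyon, E. Rémila, A near-optimal solution to a two-dimensional cutting stock problem, Math. Oper. Res. 25 (2000) 645–656.

[12] A. Kurpisz, S. Suter, Improved approximations for translational packing of convex polygons, arXiv:2308.08523, 2023.

[13] J.K. Lenstra, D.B. Shmoys, É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Math. Programming 46 (1990) 259–271.

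[14] F.K. Miyazawa, L.L.C. Pedrosa, R.C.S. Schouery, M. Sviridenko, Y. Wakabayashi, Polynomial-time approximation schemes for circle and other packing problems, Algorithmica 76 (2016) 536–568.
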